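# A Short Proof that Deterministic Linear Languages are Identifiable from Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina stated in 2002 that deterministic linear grammars are identifiable in the limit from polynomial time and data. We give a short, self-contained proof. A single invariant relates the target grammar to the canonical one, and the characteristic sample is read off one run of the learner. The proof also avoids two steps of the original argument that fail in the presence of λ-rules.

## 1 Introduction

Deterministic finite automata can be identified in polynomial time from any sample that contains a small set of well-chosen examples [1, 2]. Linear grammars cannot [3]. De la Higuera and Oncina [4] introduced an intermediate class, the deterministic linear (DL) grammars, and their main theorem is that the positive result extends to it. The closest earlier work is the following.

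- The original proof [4] builds a canonical grammar by removing longest common suffixes, much as common prefixes are moved in transducer inference [5]. It then compares two Nerode-type equivalences, develops an "advanced" normal form, and verifies four oracle functions against a four-part definition of characteristic sample. This takes nine lemmas, three propositions, a corollary and a size theorem.
- The same authors later gave general sufficient conditions for identifying subclasses of the linear grammars [6], and a stochastic version of their result [7]. We have seen only the abstracts of these two papers, so our comparisons are with [4].
- Goldman and Mathias [8] showed that a teaching set can be obtained by simulating a query learner and keeping the examples that justify the answers.

From [4] we keep the canonical grammar, the greedy shape of the learner and its fallback to a trivial grammar. We assume none of its results. Two changes shorten the proof.

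- *One invariant.* Each canonical non-terminal is the quotient of a non-terminal of the target by a string that is suffix-comparable with everything this non-terminal generates. This replaces the two equivalences and the normal form.
- *One run.* The learner names non-terminals by two-sided contexts, as in distributional learning [9], so no formula for the right context has to be proved. Following [8], the characteristic sample is the evidence used in its run on the whole language. This replaces the separate treatment of the oracles.

One step, the counting of canonical non-terminals, takes longer here than in [4]. The reason is that the count given there is false (Example 1).

Section 2 fixes the definitions. Section 3 bounds the canonical grammar and the strings needed to recognize it. Section 4 proves the main theorem, and Section 5 lists some questions.

## 2 Definitions

### 2.1 Languages and Grammars

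Strings are over a finite alphabet $\Sigma$, and $\lambda$ is the empty string. For a language $K$, put $x^{-1}K=\{y: xy\in K\}$ and $Kv^{-1}=\{y: yv\in K\}$. The longest common suffix of a non-empty language $K$ is $\mathrm{lcs}(K)$. Two strings are *comparable* if one is a suffix of the other. A string has *period* $d$ if any two of its letters at distance $d$ are equal. The total length of a finite set $X$ of strings is $\|X\|$.

In a grammar $G$, the non-terminal $T$ generates the language $L_G(T)$. The *size* $\|G\|$ is the sum of $|\beta|+1$ over all rules $T\to\beta$.

### 2.2 Deterministic Linear Grammars

**Definition 1.** A grammar is *DL* if its rules have the forms $T\to\lambda$ and $T\to aUv$, with $a\in\Sigma$ and $v\in\Sigma^*$, and each pair $(T,a)$ has at most one rule of the second form.

**Definition 2.** A grammar is *Gen-DL* if its rules have the forms $T\to\lambda$, $T\to x$ and $T\to xUv$, where $v\in\Sigma^*$ and the *head* $x\in\Sigma^+$ is not a prefix of the head of another rule for $T$.

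Every DL grammar is Gen-DL. Empty heads are discussed at the end of Section 4.

**Proposition 1.** *A Gen-DL grammar of size $n$ has an equivalent DL grammar of size at most $3n+1$.*

*Proof.* Add a new non-terminal $E$ with the rule $E\to\lambda$, and replace each $T\to x$ with $x\in\Sigma^+$ by $T\to xE$. Writing $T_\lambda=T$, replace each $T\to a_1\cdots a_kUv$ by the rules
$$T_{a_1\cdots a_{i-1}}\to a_iT_{a_1\cdots a_i}\quad(1\le i<k),\qquad T_{a_1\cdots a_{k-1}}\to a_kUv .$$
The language is unchanged, and the condition on heads makes the result DL. ∎

### 2.3 Learning and Identifying

A *sample* is a pair $X=(X_+,X_-)$ of disjoint finite sets of strings, of size $\|X_+\|+\|X_-\|$. It is a sample *of $L$* if $X_+\subseteq L$ and $X_-\cap L=\emptyset$. A grammar for such an $L$ is *consistent* with $X$.

**Definition 3 ([3]).** A class of grammars is *identifiable in the limit from polynomial time and data* if some algorithm satisfies both of the following conditions.

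1. On every sample it returns, in polynomial time, a consistent grammar of the class.
2. For each grammar $G$ of the class, with language $L$, there is a *characteristic sample* $C$ of $L$, of size polynomial in $\|G\|$, such that the algorithm returns a grammar for $L$ on every sample of $L$ containing $C$.

## 3 The Canonical Grammar is Small and has Short Witnesses

For a language $K$ and a letter $a$ with $a^{-1}K\neq\emptyset$, write
$$a^{-1}K=K_a\,w,\qquad\text{where } w=\mathrm{lcs}(a^{-1}K).\tag{1}$$
This defines a non-empty language $K_a$ with $\mathrm{lcs}(K_a)=\lambda$.

**Definition 4 (after [4]).** The *cores* of a non-empty language $L$ are $L$ and the languages obtained from it by iterating the maps $K\mapsto K_a$. The *canonical grammar* $H$ has the cores as non-terminals and $L$ as axiom. It has the rule $K\to aK_aw$ for each instance of (1), and the rule $K\to\lambda$ whenever $\lambda\in K$.

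By (1) and induction on the length of strings, the non-terminal $K$ generates the language $K$.

**Example 1.** The language $L_m=(aa)^*\cup a^*ba^m$, for $m\ge1$, has the DL grammar
$$S\to aT\mid bEa^m\mid\lambda,\qquad T\to aS\mid bEa^m,\qquad E\to\lambda .$$
Since $a^{-1}L_m=L_{m-1}a$, all of $L_m,\dots,L_0$ are cores. Lemma 1 and Proposition 1 of [4] would allow at most five. Moreover, the learner of [4] obtains the suffix of the rule for the prefix $aa$ by removing $\mathrm{lcs}(a^{-1}X_+)$ from the end of $\mathrm{lcs}((aa)^{-1}X_+)$. Once $aa\in X_+$, this means removing $a$ from $\lambda$, which is undefined.

Our only tool is pumping. In a DL grammar of size $n$, a *loop* is a part $U\Rightarrow^+pUq$ of a derivation. It has $p\ne\lambda$, and it can be deleted or repeated. It is *simple* if it rewrites no non-terminal twice. Any part of a derivation that rewrites no non-terminal twice writes fewer than $n$ letters. So a simple loop writes fewer than $n$ letters, and the derivation of a string of length at least $n$ contains a simple loop.

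**Lemma 1.** *Let $T$ be a non-terminal of a DL grammar $G$ of size $n$.*

1. *If $L_G(T)$ has a string of length at least $j\ge0$, it has one of length between $j$ and $j+n$.*
2. *If $f$ is a factor (respectively, a suffix) of a string of $L_G(T)$, then it is a factor (a suffix) of one of length at most $(|f|+1)n$.*

*Proof.* 1. Delete simple loops while the length exceeds $j+n$.

2. As in Ogden's lemma [10], mark the steps that write a letter of the given occurrence of $f$. Delete loops with no marked step as long as possible, which preserves the occurrence. Cut what remains after each marked step. There are at most $|f|+1$ pieces, and none rewrites a non-terminal twice. ∎

For the rest of this section, $G$ is a DL grammar of size $n$, with axiom $S$ and language $L\neq\emptyset$. Non-terminals that generate nothing have been deleted.

**Definition 5.** A pair $(T,s)$ *represents* $K$ if $K=L_G(T)s^{-1}$ and $s$ is comparable with every string of $L_G(T)$.

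For instance, $(S,\lambda)$ represents $L$. If $(T,s)$ represents $K$, then
$$Ks=\{z\in L_G(T): |z|\ge|s|\},\tag{2}$$
so $K$ is determined by $T$ and $|s|$.

**Lemma 2.** *Let $(T,s)$ represent $K$, and let $K\to aK_aw$ be a rule of $H$. Then $|w|\le 2n$, and $K_a$ is represented by a pair $(T',s')$ with $|s'|\le|s|+2n$.*

*Proof.* Some string of $L_G(T)$ begins with $a$, so $G$ has a rule $T\to aT'u$. Put $M=a^{-1}L_G(T)=L_G(T')u$. The strings of $M$ are comparable with $s$, and $Ms^{-1}=a^{-1}K=K_aw$. So each of them is a suffix of $s$ or lies in $K_aws$. In both cases it is comparable with $ws$.

The strings of $K_aws\subseteq M$ end with $u$, and their longest common suffix is $ws$. Hence $ws=s'u$ for some $s'$. Cancelling $u$, we find that $s'$ is comparable with every string of $L_G(T')$, and that $L_G(T')s'^{-1}=M(ws)^{-1}=K_a$.

Lemma 1(1), applied to $T'$ with $j=\max(0,|s|-|u|)$, gives a string of $M$ of length between $|s|$ and $|s|+2n$. It ends with $ws$, which gives both bounds. ∎

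**Theorem 1.** *$L$ has at most $7n^3$ cores, and $H$ is a DL grammar of size $O(n^5)$.*

*Proof.* Reach a core $K$ from $L$, applying Lemma 2 at each step, and let $(T,s)$ be the resulting pair. By (2), at most $6n^3$ cores arise with $|s|<6n^2$.

Suppose that $|s|\ge6n^2$. Then $n$ steps earlier we had a core $K_0$, represented by a pair $(T_0,s_0)$ with $|s_0|\ge4n^2$. We show that this forces $K$ to be periodic.

*The strings of $K_0$ have a common period $d<n$.* By Lemma 1(1), $L_G(T_0)$ has a string of length between $n$ and $2n$. Repeating a simple loop in its derivation gives strings $xp^iyq^iv\in L_G(T_0)$, which end with $s_0$ for large $i$. Put $d=|q|$ if $q\ne\lambda$, and $d=|p|$ otherwise. Then $s_0$ without its last $2n$ letters has period $d$.

Now let $f$ be a factor of length $3n$ of any string of $L_G(T_0)$. By Lemma 1(2), $f$ occurs in such a string of length at most $(3n+1)n\le|s_0|$, which must be a suffix of $s_0$. So the first $n$ letters of $f$ have period $d$. Since $K_0s_0\subseteq L_G(T_0)$ and $|s_0|\ge3n$, every string of $K_0$ has period $d$.

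*Exactly one infinite derivation starts at $T$.* The last $n$ steps give $rKz\subseteq K_0$ for some strings $r,z$ with $|r|=n>d$. There is only one way to continue $r$ with period $d$, so all strings of $K$ are prefixes of one infinite string $\alpha$.

An infinite derivation from $T$ exists, because $L_G(T)$ has a string of length at least $n$. If such a derivation passes through $xUv$, then $x$ begins arbitrarily long strings of $L_G(T)$. By (2), $x$ begins a string of $K$, so it is a prefix of $\alpha$. Thus the derivation writes $\alpha$ on the left, and by determinism it is unique. In particular, $\alpha$ depends only on $T$.

*Counting.* Any loop reachable from $T$ can be repeated for ever. By uniqueness, all the simple ones go round the same cycle of rules, so they write the same number $c<n$ of letters. Hence, for $\ell\ge n$, the language $L_G(T)$ has a string of length $\ell$ if and only if it has one of length $\ell+c$.

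By (2), $K$ consists of the prefixes $y$ of $\alpha$ for which $L_G(T)$ has a string of length $|y|+|s|$. So $K$ is determined by $T$ and $|s|\bmod c$. This gives at most $n^2$ further cores.

Finally, each core has at most $n+1$ rules, each of size at most $2n+3$ by Lemma 2. ∎

Put $h=\|H\|$. The second part of the next lemma is the classical descent on pairs of states (compare [11] and Lemma 5 of [4]).

**Lemma 3.**

1. *For each rule $K\to aK_aw$ of $H$ there are $y_1,y_2\in K_a$, of length at most $2h$, with $\mathrm{lcs}\{y_1,y_2\}=\lambda$.*
2. *Any two distinct cores differ on a string of length at most $4h^3$.*

*Proof.* 1. If $\lambda\in K_a$, take $y_1=y_2=\lambda$. Otherwise $K_a$ has two strings with different last letters. Apply Lemma 1(2), in $H$, to these one-letter suffixes.

2. Let $z$ be a shortest string on which the cores $K$ and $K'$ differ, and suppose $|z|>3h$. Say that $z\in K$ and that its derivation starts with $K\to aK_aw$. The strings $ay_1w$ and $ay_2w$ from part 1 have length at most $3h$, so they also lie in $K'$. Hence there is a rule $K'\to aK'_aw'$, and $w'$ is a suffix of $w$. The same argument applied to this second rule shows that $w$ is a suffix of $w'$.

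So $w=w'$. By (1), $z=ayw$, where $y$ is a shortest string on which $K_a$ and $K'_a$ differ, and $|z|-h\le|y|<|z|$. Repeat this step until the length is at most $3h$. The lengths decrease, so no pair of cores recurs and there are at most $h^2$ steps. Thus $|z|\le3h+h^3\le4h^3$. ∎

## 4 Learning DL Grammars

A *context* is a pair of strings $(x,v)$. For a set $Y$ of strings, put $Y[x,v]=\{y:xyv\in Y\}$. We say that $X=(X_+,X_-)$ *separates* the contexts $c$ and $q$ if $X_+[c]$ meets $X_-[q]$, or $X_-[c]$ meets $X_+[q]$. No context is separated from itself.

**Algorithm 1.** The non-terminals are the contexts in the list $Q$, and the axiom is $(\lambda,\lambda)$.

```
Q ← [(λ,λ)]
for each (x,v) in Q, in order, including those appended below:
    if xv ∈ X₊: add the rule (x,v) → λ
    for each letter a with X₊[xa,v] ≠ ∅, in alphabetical order:
        w ← lcs(X₊[xa,v]);  c ← (xa,wv)
        if X separates c from every member of Q: append c to Q
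        q ← the first member of Q that X does not separate from c
        add the rule (x,v) → a q w
if the grammar is consistent with X: return it
else: return the prefix tree grammar of X₊
```

The prefix tree grammar has axiom $T_\lambda$, a rule $T_x\to aT_{xa}$ for each prefix $xa$ of a string of $X_+$, and a rule $T_x\to\lambda$ for each $x\in X_+$. It generates exactly $X_+$.

**Theorem 2 (Theorem 4 of [4]).** *The class of DL grammars and the class of Gen-DL grammars are both identifiable in the limit from polynomial time and data.*

*Proof.* The output is always a consistent DL grammar, hence also a Gen-DL grammar. The members of $Q$ have distinct left components, and each appended context $c$ has $X_+[c]\ne\emptyset$. So $Q$ has at most $\|X_+\|+1$ members, each of total length at most $\|X_+\|$. Every test in the loop is a comparison of pieces of sample strings, and the final check is deterministic parsing. The running time is therefore polynomial, which proves condition 1.

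For condition 2, Proposition 1 lets us assume that the target is a DL grammar of size $n$, with language $L$. If $L=\emptyset$, the empty sample is characteristic. Otherwise let $H$ and $h$ be as in Section 3.

*The ideal run.* Consider the run of the loop on the infinite pair $(L,\Sigma^*\setminus L)$. It starts from $L[\lambda,\lambda]=L$. If $L[x,v]$ is a core $K$, then $L[xa,v]=a^{-1}K$, so $w$ is the suffix in (1) and $L[c]=K_a$. Also, $c$ and $q$ are separated exactly when $L[c]\ne L[q]$. The run therefore lists one context for each core and builds $H$, up to renaming. Each context $c$ is written by a derivation of $H$ that rewrites no non-terminal twice, so its total length is at most $h$.

*The sample.* Let $C$ consist of the following strings from this run, labelled according to $L$:

- for each rule $(x,v)\to\lambda$, the string $xv$;
- for each rule $(x,v)\to aqw$, the strings $xay_1wv$ and $xay_2wv$, with $y_1,y_2$ from Lemma 3(1);
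- for each pair $c,q$ found to be separated, the two strings obtained by placing in $c$ and in $q$ the string that Lemma 3(2) gives for $L[c]$ and $L[q]$.

These are $O(h^2)$ strings of length $O(h^3)$. By Theorem 1, the size of $C$ is polynomial in $n$.

*The real run.* Let $X$ be any sample of $L$ containing $C$. A test of membership, non-emptiness or separation that failed in the ideal run also fails on $X$, because $X_+\subseteq L$ and $X_-\subseteq\Sigma^*\setminus L$. A test that succeeded also succeeds on $X$, because $C$ contains a witness. Each suffix $w$ is unchanged, because
$$\{y_1w,\,y_2w\}\subseteq X_+[xa,v]\subseteq K_aw$$
and both outer sets have longest common suffix $w$.

By induction on the steps, the two runs coincide. The algorithm thus builds $H$, which generates $L$, passes the consistency check and is returned. ∎

**Remark (empty heads).** In [4] the non-emptiness of heads is implicit: the conversion to DL given there only treats rules that begin with a letter. Some such condition is needed for Gen-DL grammars to generate DL languages. Indeed, $S\to aT\mid b\mid\lambda$, $T\to Sa\mid\lambda$ generates $a^*\cup\{a^iba^i:i\ge0\}$, which has the infinitely many cores $a^*\cup\{a^iba^{i+k}:i\ge0\}$.

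Theorem 2 does remain true if one admits a rule $T\to Uv$ when it is the only rule for $T$, because there is still a polynomial conversion to DL. Delete unproductive non-terminals, substitute these rules away and apply Proposition 1. The target becomes $L_G(U_0)v_0$ with $G$ a DL grammar, and we may suppose $v_0\ne\lambda$.

For $z=az'$, let a new non-terminal $\langle U,z\rangle$ generate $\{\lambda\}\cup L_G(U)z$ as follows. Give it a λ-rule and, for each rule $U\to bU'u$, the right side $bU'uz$. If $U\to\lambda$ is a rule, the right side beginning with $a$ is instead $a\langle U',ua\rangle z'$, or $aEz'$ when $U$ has no rule beginning with $a$. Take as axiom a copy of $\langle U_0,v_0\rangle$ without its λ-rule. At most one further pair is needed for each rule of $G$.

## 5 Summary and Open Questions

We have proved the identification theorem for DL and Gen-DL grammars, λ-rules included, over any finite alphabet. Apart from the conversion between the two classes, the proof consists of three short lemmas, a count of the cores and a comparison of two runs. Some questions remain.

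- We have not optimized the polynomials. By Example 1 and Theorem 1, the largest number of cores of a grammar of size $n$ lies between $\Omega(n)$ and $O(n^3)$. What is its true order?
- The quadratic bound on $\|H\|$ stated in [4] rests on the count refuted by Example 1. We neither use nor claim it, and the best bound is left open.
- The question raised in [4] about deterministic one-turn pushdown automata is not addressed here. Is there an analogue of Definition 5 for that class?
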